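\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nt}[2]{\lVert #1\rVert_{[0,#2]}}
\newcommand{\LL}{\mathbf{L}_\sigma}
\newcommand{\QQ}{\mathbf{Q}_\sigma}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Horizon Limits in Backward Reachability for Nonlinear Systems with Unmodeled Dynamics}
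\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The longest horizon $T^*(\sigma)$ on which any causal controller can meet compact state and input constraints is studied for linear time-invariant (LTI) uncertainty with $\mathbb H_\infty$ norm at most $\sigma$. The plant is nonlinear and affine in its inputs. The uncertainty starts at rest, and its output can be reconstructed by a disturbance observer. Unless some safe trajectory keeps the input of the uncertainty at zero, the backward reachable set is empty beyond the horizon $e^{C/\sigma}$. A stabilizable periodic orbit inside the constraints gives $T^*\ge e^{c/\sigma}$. Suppose next that there is a stabilizable interior equilibrium, and that the input of the uncertainty cannot average to zero. As $\sigma\to0$, $\sigma\log T^*$ is then bounded by $\pi$ times two steady-state margins. These coincide for linear plants with convex constraints and for a 6-state quadrotor. The lower bound is attained with integral quadratic constraints (IQCs) whose scaling filter has $O(1/\sigma)$ states. The best single scaling filter with $d$ states reaches only a horizon of order $\sigma^{-(4d+2)}$. The customary filter with one repeated pole reaches order $\sigma^{-6}$ for every fixed $d\ge1$.
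\end{abstract}

\section{Introduction}
The backward reachable set (BRS) of a constrained system collects the initial states from which some controller respects the state and input limits until the end of a given horizon. It can serve as a safe operating envelope only if it accounts for model error.

Hamilton-Jacobi equations \cite{Mitchell} and occupation measures \cite{Henrion} apply when the model has a known, finite-dimensional state. Yin, Seiler and Arcak \cite{Yin} brought unmodeled dynamics into backward reachability. They describe a perturbation $\Delta$ by integral quadratic constraints (IQCs) \cite{Megretski,Veenman}, and obtain an inner-approximation and a controller from a dissipation inequality. Related finite-horizon tests for linear time-varying systems appear in \cite{SeilerLTV}. Safety on an infinite horizon has been certified with exponentially weighted IQCs \cite{SeilerCBF,Schwenkel}, which impose a decay rate on the memory of $\Delta$.

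These IQC conditions are only sufficient. When they fail on a long horizon, the cause may be the controller, the IQC filter, or the disappearance of the true BRS. Limits that bind every controller are known for constrained linear systems with additive disturbances \cite{Trodden}. For dynamic uncertainty, the closest results that we know concern open-loop systems. An $\mathbb H_\infty$ bound does not bound the peak gain \cite{Boyd}. Landau \cite{Landau} showed that the $N$th partial sum of a power series bounded by one can reach $(1+o(1))\frac1\pi\log N$ and no more, and Hardy's inequality \cite{Duren} gives similar lower bounds for other fixed inputs. In reachability the input of $\Delta$ is not fixed: it is produced by a nonlinear plant and a controller that reacts to $\Delta$.

This paper studies the longest horizon $T^*(\sigma)$ on which the true BRS is nonempty, for linear time-invariant (LTI) perturbations with $\|\Delta\|_\infty\le\sigma$. It also determines how much of this horizon an IQC retains. The plant is affine in its inputs, the constraints are compact, and the output of $\Delta$ can be reconstructed from the state (Assumption~\ref{as:plant}).

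There are three contributions. First, either some safe trajectory never excites $\Delta$ and $T^*=\infty$, or $T^*\le e^{C/\sigma}$. The exponential rate is attained whenever a stabilizable periodic orbit lies inside the constraints (Theorem~\ref{th:dich}).

The other two results concern plants that have a stabilizable interior equilibrium and must excite $\Delta$ on average, as a hovering vehicle does through its thrust (Assumption~\ref{as:trim}). The second bounds the exponent by two steady-state margins $r^-\le r^+$ (Theorem~\ref{th:const}). When they agree,
\begin{align}
\lim_{\sigma\to0}\ \sigma\log T^*(\sigma)=\pi r^+, \label{eq:law}
\end{align}
and an IQC filter with $O(1/\sigma)$ states attains any smaller exponent. The margins agree for linear plants with convex constraints, and for the quadrotor of \cite{Yin} with uncertainty in both actuators.

Third, the best single scaling filter with $d$ states supports a horizon of exact order $\sigma^{-(4d+2)}$ (Theorem~\ref{th:order}). With the repeated-pole filter used in \cite{Yin}, the order is $\sigma^{-6}$ for every fixed $d\ge1$, even when the pole is optimized. No choice of storage function or controller removes this loss.

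Section~\ref{sec:lti} sets up the problem and proves the first result. Section~\ref{sec:const} treats the exponent, and Section~\ref{sec:order} treats filters of fixed order. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
$|\cdot|$ is the Euclidean norm, and $\nt{r}{t}$ is the $\mathcal L_2$ norm of $r$ on $[0,t]$. Signals vanish for $t<0$, so a constant used as a signal denotes a step. $\mathbb H_\infty$ is the set of real transfer matrices that are analytic and bounded in the open right half-plane, and $\R\mathbb H_\infty$ is its rational subset. Transfer functions act from rest. Hence $\nt{\Theta r}{t}\le\|\Theta\|_\infty\nt{r}{t}$ for $\Theta\in\mathbb H_\infty$. A single-input filter acts on each component of a vector signal. We write $H_p:=s/(s+p)$, with $H_0:=1$. The positive constants $c,C$ may change between lines, and never depend on $\sigma$ or on the horizon. The relation $a\asymp b$ means $cb\le a\le Cb$ for all small $\sigma>0$.

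\section{Backward Reachability with LTI Uncertainty}\label{sec:lti}
\subsection{Problem Setup}
The uncertain system is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=F(x,u,w):=f(x)+g(x)u+E(x)w,\\
v&=h(x)+J(x)u,\\
w&=\Delta(v),
\end{align}
\end{subequations}
with state $x(t)\in\R^n$, control $u(t)\in U\subset\R^{n_u}$, and perturbation signals $v(t)\in\R^{n_v}$, $w(t)\in\R^{n_w}$. Actuator uncertainty is the case $E=g$, $v=u$. The perturbation has $n_b\ge1$ diagonal blocks, $w_i=\Delta_i(v_i)$.

A \emph{trajectory} is a solution of the first two equations of \eqref{eq:sys}, with $u$ measurable and $U$-valued and $w$ locally square integrable. It is \emph{safe} if $x$ stays in a given set $X$, and \emph{nominal} if $w=0$.

\begin{assumption}\label{as:plant}
(i) $X$ and $U$ are nonempty and compact, $U$ is convex, and $f,g,E,h,J$ are $\mathcal C^2$. (ii) There is a $\mathcal C^2$ map $\ell:\R^n\to\R^{n_w}$ with $\partial_x\ell(x)E(x)=I$ on $X$.
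\end{assumption}

Part (ii) holds, for instance, if $E$ is constant with full column rank. Only the data near $X$ affect safety, so we take all these maps to have compact support. Trajectories then exist for all time, and $|v|\le\bar v$ for a constant $\bar v$. On a safe trajectory, $\frac{d}{dt}\ell(x)=w+\partial_x\ell\,(f+gu)$. Hence there is a $C_0>0$ such that every safe trajectory satisfies
\begin{align}
\Big|\int_I w\,dt\Big|\le C_0\quad\text{for all intervals with }|I|\le1. \label{eq:kill}
\end{align}

A \emph{controller} is any causal map from $w$ to measurable $U$-valued signals $u$. It may depend on the initial state. This includes every well-posed state or output feedback, with or without memory.

\begin{definition}
Let $\mathbf\Delta$ be a set of causal operators. $BRS(T,\mathbf\Delta)$ is the set of initial states $\xi$ for which there is a controller such that, for all $\Delta\in\mathbf\Delta$ and $t\le T$, every closed-loop solution on $[0,t]$ is safe. The \underline{safe horizon} is
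\begin{align}
T(\mathbf\Delta):=\sup\{T: BRS(T,\mathbf\Delta)\ne\emptyset\}.\nonumber
\end{align}
\end{definition}

This is the state-constrained BRS of the quadrotor example in \cite{Yin}. A terminal target or an external disturbance can only shrink it, so our upper bounds remain valid when these are added.

Let $\LL$ be the set of block-diagonal $\Delta\in\mathbb H_\infty$ with $\|\Delta\|_\infty\le\sigma$, and define $T^*(\sigma):=T(\LL)$. The feedback laws constructed below are locally Lipschitz in their state arguments. A standard contraction argument shows that their loops with $\Delta\in\LL$ are well-posed.

\subsection{Integral Quadratic Constraints}
\begin{definition}
Let $D\in\R\mathbb H_\infty^{n_z\times1}$ be nonzero. $\QQ(D)$ is the set of bounded, causal, block-diagonal operators on $\mathcal L_2$ such that, for all $v$ and $w=\Delta(v)$,
\begin{align}
\nt{Dw_i}{t}\le\sigma\nt{Dv_i}{t}\quad\forall t\ge0,\ i=1,\dots,n_b. \label{eq:iqc}
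\end{align}
We call $D$ the \underline{scaling filter}.
\end{definition}

LTI blocks commute with the entries of $D$, so $\LL\subset\QQ(D)$ \cite{Balakrishnan}. Condition \eqref{eq:iqc} is the hard IQC of \cite[Example 1]{Yin}, with filter $\diag(\Psi_{11},\Psi_{11})$, matrix $\diag(\sigma^2M_{11},-M_{11})$, and $D=M_{11}^{1/2}\Psi_{11}$. The choice made there is
\begin{align}
\Psi_{11}=\big[1,\ (s+m)^{-1},\ \dots,\ (s+m)^{-d}\big]^\top,\quad m>0. \label{eq:basis}
\end{align}
The case $D=1$ describes all norm-bounded nonlinear, time-varying blocks.

The soft version of this IQC requires only $\Psi_{11}^\sim M_{11}\Psi_{11}\ge0$ on the imaginary axis. A nonzero multiplier of this kind has a scalar spectral factor $D$ with the denominator of $\Psi_{11}$. Letting $t\to\infty$ in \eqref{eq:iqc} shows that all of $\QQ(D)$ satisfies the soft IQC. Therefore a sound certificate whose only information about $\Delta$ is one such IQC, hard or soft, cannot certify a horizon beyond $T(\QQ(D))$.

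\subsection{The Safe Horizon}
All of our upper bounds use one observation. Fix an initial state and a controller, and let $v^0$ be the response to $w=0$. Suppose that the output of $\Delta$ vanishes on $[0,T/2]$, and that on $[T/2,T]$ it depends only on the restriction of $v$ to $[0,T/2]$. By causality, the closed loop then has the solution
\begin{align}
w=\Delta(v^0)\quad\text{on }[0,T]. \label{eq:replay}
\end{align}
We also need a compactness property.

\begin{lemma}\label{lem:comp}
Consider safe trajectories on $[0,L_k]$, where $L_k\to\infty$ and $w^k$ tends to a constant $b$ uniformly on bounded intervals. Then there is a safe trajectory on $[0,\infty)$ with $w\equiv b$ whose output $v$ is, on bounded intervals, the weak $\mathcal L_2$ limit of a subsequence of $v^k$.
\end{lemma}
\begin{proof}
By the Arzel\`a-Ascoli theorem, weak compactness and a diagonal argument, a subsequence has $x^k\to x$ uniformly and $u^k\to u$ weakly on bounded intervals. The limits take values in $X$ and $U$, since both are closed and $U$ is convex. The integrated state equation and the output equation are affine in $u$, so they pass to the limit.
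\end{proof}

A \emph{stabilizable interior orbit} is a $\tau$-periodic nominal trajectory $(x^0,u^0)$ in $\inte X\times\inte U$, with $u^0$ continuous, whose linearization is exponentially stable under $u=u^0+K(t)(x-x^0)$ for some continuous $\tau$-periodic $K$. Equilibria are included.

\begin{theorem}\label{th:dich}
Let Assumption~\ref{as:plant} hold.
\begin{itemize}
\item[(a)] If some safe nominal trajectory on $[0,\infty)$ has $v\equiv0$, then $T^*(\sigma)=\infty$ for all $\sigma$.
\item[(b)] Otherwise, $T^*(\sigma)\le e^{C/\sigma}$ for all $\sigma\in(0,1]$.
\item[(c)] If there is a stabilizable interior orbit, then $T^*(\sigma)\ge e^{c/\sigma}$ for all small $\sigma$.
\end{itemize}
\end{theorem}

Part (b) uses the argument behind Hardy's inequality, in the form of two classical facts. Hilbert's inequality states that the matrix $[1/(i+j+1)]_{i,j\ge0}$ has norm at most $\pi$ \cite{Duren}. The Carath\'eodory-Fej\'er-Schur theorem states that $c_0,\dots,c_{N-1}$ are the first Taylor coefficients of an analytic function bounded by one in the unit disk if and only if the lower triangular Toeplitz matrix $[c_{i-j}]$ has norm at most one \cite{Foias}. The latter was used for model validation in \cite{Poolla}.

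\begin{proof}
(a) Start on this trajectory $x^0$ and apply its input in open loop. Then $|v|\le C|x-x^0|$, so $\nt{w}{t}\le C\sigma\nt{x-x^0}{t}$. The state equation gives
\begin{align}
|x(t)-x^0(t)|^2\le Ct(1+\sigma)^2\nt{x-x^0}{t}^2.\nonumber
\end{align}
Gr\"onwall's inequality yields $x=x^0$.

(b) There are $L,\delta>0$ such that every safe nominal trajectory on $[0,L]$ has $\max_{t\le L}|\int_0^tv|\ge2\delta$. If not, Lemma~\ref{lem:comp} would produce a trajectory as in (a). Choose an integer $q$ such that $\tau:=L/q$ satisfies $\tau\le1$ and $\tau\bar v\le\delta$.

Suppose that $BRS(2ML,\LL)\neq\emptyset$ for an integer $M\ge1$, and put $N:=Mq$. Take an initial state in this set and its controller. The nominal response is safe because $0\in\LL$. Define $y_k:=\int_{k\tau}^{(k+1)\tau}v^0dt$ for $0\le k<N$. Any $q$ consecutive values $|y_k|$ have sum at least $2\delta-\tau\bar v\ge\delta$. Hence one fixed scalar component $\hat y_k$ of $y_k$ satisfies
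\begin{align}
\sum_{k=0}^{N-1}\frac{|\hat y_k|}{k+1}\ge\frac{\delta}{qn_v}\log M. \label{eq:harm}
\end{align}

Set $c_{N-1-k}:=\sgn(\hat y_k)/(\pi(k+1))$. After its rows are reversed, the Toeplitz matrix $[c_{i-j}]$ has entries of modulus at most $1/(\pi(i+j+1))$. Its norm is therefore at most one. Let $\Theta$ be an analytic function bounded by one with these Taylor coefficients. Averaging $\Theta(z)$ and $\overline{\Theta(\bar z)}$ makes all of its coefficients real.

Let $\Delta\in\LL$ have the single nonzero entry $\sigma e^{-N\tau s}\Theta(e^{-\tau s})$, leading from the chosen component of $v$ to a component $\hat w$ of $w$ in the same block. Then \eqref{eq:replay} holds with $T=2N\tau$, and
\begin{align}
\int_{T-\tau}^{T}\hat w\,dt=\sigma\sum_{k=0}^{N-1}c_{N-1-k}\,\hat y_k=\frac\sigma\pi\sum_{k=0}^{N-1}\frac{|\hat y_k|}{k+1}.\nonumber
\end{align}
By \eqref{eq:kill} and \eqref{eq:harm}, $\sigma\log M\le\pi qn_vC_0/\delta$. This proves (b), since the BRS decreases with the horizon.

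(c) Start at $x^0(0)$ and apply the stabilizing feedback, projected onto $U$. Put $e:=x-x^0$, and let $\tau$ now denote the period. Let $P(t)\succ0$ be the periodic solution of $\dot P+A^\top P+PA=-I$, where $A(t)$ is the closed-loop linearization.

For small $\epsilon>0$, the bound $|e|\le\epsilon$ implies that $x\in X$ and that the projection is inactive. For two solutions $(e,w)$ and $(e',w')$ in this region, $W:=(e-e')^\top P(e-e')$ satisfies
\begin{align}
\dot W\le(-2\lambda+C|w'|)W+C|w-w'|^2 \label{eq:incr}
\end{align}
with some $\lambda>0$. Define $\mu(t):=\sup_{t'\le t}\|w\|_{\mathcal L_2[t'-\tau,t']}$. Taking $(e',w')=0$ gives $|e(t)|\le C\mu(t)$. Thus, for a small $\mu_0>0$, the condition $\mu(t)\le\mu_0$ keeps $|e|<\epsilon$ on $[0,t]$.

Assume $\mu(t)\le\mu_0$, where $t\le T$ and $T\ge2$. Let $S$ be the delay by $\tau$. The pair $(e',w')=(S^ke,S^kw)$ is also a solution, because $e(0)=0$ and the system is periodic. After decreasing $\mu_0$, we have $C\int_I|w'|\le\lambda|I|+1$ on all intervals $I\subset[0,t]$. Then \eqref{eq:incr} gives $\nt{e-S^ke}{t}\le C\nt{w-S^kw}{t}$, and so
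\begin{align}
\nt{v-S^kv}{t}\le\bar v\sqrt{k\tau}+C\nt{w-S^kw}{t}.\nonumber
\end{align}
Since $\Delta$ is linear and commutes with $S$, it follows for small $\sigma$ that $\nt{w-S^kw}{t}\le C\sigma\sqrt k$ for all $k\ge1$.

The averages $\bar w_k:=\frac1k\sum_{j=0}^{k-1}S^jw$ satisfy
\begin{align}
\bar w_k-\bar w_{2k}=\frac1{2k}\sum_{j=0}^{k-1}S^j(w-S^kw).\nonumber
\end{align}
Fix a window $[t'-\tau,t']$ with $t'\le t$. Its translates by multiples of $\tau$ do not overlap. By the Cauchy-Schwarz inequality, $\bar w_k-\bar w_{2k}$ has $\mathcal L_2$ norm at most $C\sigma$ on the window. The same is true of $\bar w_k$ once $k\tau\ge T$, because then $S^kw=0$ on $[0,t]$. Summing over $k=1,2,4,\dots$ gives $\mu(t)\le C\sigma\log T$. For $T=e^{c/\sigma}$ with $c$ small, this is less than $\mu_0$. Since $\mu$ is continuous and $\mu(0)=0$, it never reaches $\mu_0$ on $[0,T]$.
\end{proof}

\begin{example}
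Let $\dot x_1=x_2$, $\dot x_2=-x_1-x_2+u+w$ and $v=u$, with $|u|\le2$ and $X=\{\frac12\le|x|\le2\}$. Unforced trajectories leave $X$, while $x=(\cos t,-\sin t)$, $u=-\sin t$ is a stabilizable interior orbit. Hence $\log T^*(\sigma)\asymp1/\sigma$.
\end{example}

\section{The Exponent of the Safe Horizon}\label{sec:const}
On the horizon $e^{\theta/\sigma}$, a perturbation of size $\sigma$ can act like a constant bias whose size is $\theta/\pi$ times the mean of $v$. This section makes that statement precise.

\subsection{Steady-State Margins}
Let $\cV_L$ be the closed convex hull of the averages $\frac1L\int_0^Lv\,dt$ over safe nominal trajectories on $[0,L]$. Put $\cV:=\bigcap_{L>0}\cV_L$. Cutting long trajectories into pieces of length $L$ shows that any limit of such averages, over horizons tending to infinity, lies in $\cV$.

Let $\cB$ be the set of constants $b$ for which there is a safe trajectory on $[0,\infty)$ with $w\equiv b$. Define
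\begin{align}
\cW(\nu)&:=\{b\in\R^{n_w}:|b_i|\le|\nu_i|,\ i=1,\dots,n_b\},\nonumber\\
r^+&:=\sup\{r\ge0: r\cW(\nu)\subset\cB\text{ for some }\nu\in\cV\}.\nonumber
\end{align}
The lower margin is defined in the same way, but from stabilizable equilibria.

\begin{definition}
A \underline{trim} is a $\mathcal C^1$ map $(x_e,u_e):\cO\to\inte X\times\inte U$ on an open set $\cO\ni0$ such that, for all $b\in\cO$, $F(x_e(b),u_e(b),b)=0$ and the pair $(A(b),B(b)):=(\partial_xF,\partial_uF)$ at this point is stabilizable. Let $\nu_e$ be the value of $v$ at $(x_e(0),u_e(0))$. The \underline{margin} of the trim is
\begin{align}
\rho:=\sup\{r\ge0:r\cW(\nu_e)\subset\cO\},\nonumber
\end{align}
and $r^-$ is the supremum of $\rho$ over all trims. The \underline{capture set} $\cN$ of the trim consists of the states from which nominal trajectories in $\inte X$ reach every neighborhood of $x_e(0)$.
\end{definition}

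\begin{assumption}\label{as:trim}
(i) The nominal system has an equilibrium in $\inte X\times\inte U$ with stabilizable linearization. (ii) $0\notin\cV$.
\end{assumption}

These conditions give $0<r^-\le r^+<\infty$. Indeed, stabilizability makes $[A\ B]$ surjective and is an open property, so the implicit function theorem provides a trim. Every trim has $\nu_e\in\cV$ and $\cO\subset\cB$. Finally, $\cB$ is bounded by \eqref{eq:kill}, and $\cV$ is compact and excludes the origin.

\subsection{A Controller and a Safety Test}
Fix a trim, a compact convex set $\cK\subset\cO$ with $0\in\inte\cK$, and a compact set $\cN_0\subset\cN$. The controller follows the trim that corresponds to $b:=\frac1{s+1}w$. Note that $\dot b=w-b=H_1w$. While $x\in X$, this signal is obtained from the state by the disturbance observer \cite{Chen}
\begin{align}
b=\zeta+\ell(x),\quad\dot\zeta=-b-\partial_x\ell\,(f+gu),\quad\zeta(0)=-\ell(\xi).\nonumber
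\end{align}
The next lemma shows that the nonlinear closed loop obeys one gain bound for all high-pass filters at once.

\begin{lemma}\label{lem:loop}
There are $\delta,C_1>0$, and a controller for each $\xi\in\cN_0$, with the following property. For any $w$ and $t$ such that
\begin{align}
\nt{H_1w}{t}\le\delta\quad\text{and}\quad b\in\cK\text{ on }[0,t], \label{eq:boot}
\end{align}
the trajectory is safe on $[0,t]$, and for all $p\ge0$,
\begin{align}
\nt{H_p(v-\nu_e)}{t}\le C_1\big(1+\nt{H_pw}{t}\big). \label{eq:hp}
\end{align}
\end{lemma}
\begin{proof}
Let $P(b)\succ0$ be the stabilizing solution of $A^\top P+PA-PBB^\top P+I=0$. It is $\mathcal C^1$ in $b$ by the implicit function theorem. Put $e:=x-x_e(b)$ and $V:=e^\top P(b)e$, and consider
\begin{align}
u=u_e(b)-B(b)^\top P(b)e. \label{eq:fb}
\end{align}
To define this law everywhere, project $b$ onto $\cK$ and $u$ onto $U$. For $b\in\cK$ and small $e$,
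\begin{align}
\dot e=(A-BB^\top P)e+O(|e|^2)+(E(x)-\partial_bx_e)H_1w.\nonumber
\end{align}
Hence there is an $\epsilon>0$ such that $b\in\cK$ and $V\le\epsilon$ imply that $x\in X$, that the projections are inactive, and that
\begin{align}
\dot V\le-\tfrac12|e|^2+C|H_1w|^2. \label{eq:diss}
\end{align}

Given $\xi\in\cN_0$, choose an input on some interval $[0,t_0]$ whose nominal trajectory stays in $\inte X$ and ends with $V<\epsilon/4$. The controller applies this input until $t_0$, and \eqref{eq:fb} afterwards. Under \eqref{eq:boot}, on the interval $[0,\min(t,t_0)]$ we have $|b|\le\sqrt{t_0}\,\delta$, and $w$ has $\mathcal L_2$ norm at most $(1+t_0)\delta$. For small $\delta$ and all initial states near $\xi$, the first phase is therefore safe, and $V(t_0)\le\epsilon/2$ if $t\ge t_0$. If also $C\delta^2<\epsilon/2$, then \eqref{eq:diss} keeps $V<\epsilon$ on $[t_0,t]$ and gives $\int_{t_0}^t|e|^2\le2\epsilon$. This proves safety. A finite cover of $\cN_0$ makes the constants uniform.

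Let $\varphi(b):=h(x_e(b))+J(x_e(b))u_e(b)-\nu_e$. Then $\varphi(0)=0$, and $\varphi$ has a Lipschitz constant $\Lambda$ on $\cK$. The signal $v-\nu_e-\varphi(b)$ is bounded before $t_0$ and is $O(|e|)$ afterwards. Its $\mathcal L_2$ norm on $[0,t]$ is thus at most $C$. Since $\|H_p\|_\infty=1$, it remains to bound $H_p\varphi(b)$.

For $p=0$, $\nt{\varphi(b)}{t}\le\Lambda\nt{w}{t}$. For $p>0$, put $\bar b:=\frac p{s+p}b$. This signal stays in $\cK$ by convexity. It satisfies $b-\bar b=H_pb$ and $\dot{\bar b}=pH_pb$. Therefore
\begin{align}
\nt{H_p\varphi(b)}{t}&\le\nt{\varphi(b)-\varphi(\bar b)}{t}+\nt{\tfrac1{s+p}\tfrac d{dt}\varphi(\bar b)}{t}\nonumber\\
&\le2\Lambda\nt{H_pb}{t}\le2\Lambda\nt{H_pw}{t},\nonumber
\end{align}
which proves \eqref{eq:hp}.
\end{proof}

We combine \eqref{eq:hp} with scaling filters of the form
\begin{align}
D=\sum_{k=0}^d\gamma_kH_{p_k}, \label{eq:D}
\end{align}
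where $\gamma_k>0$, $p_0=0$ and $p_1,\dots,p_d\in(0,1]$. The real part of $D$ is at least $\gamma_0$ in the closed right half-plane, so $1/D\in\R\mathbb H_\infty$. Put $\Gamma:=\sum_k\gamma_k$. For $\omega>0$, all the numbers $H_{p_k}(j\omega)$ lie in the closed first quadrant, and $|H_{p_k}|\ge|H_1|$. Hence, on the imaginary axis,
\begin{align}
|D|^2\ge\sum_k\gamma_k^2|H_{p_k}|^2,\qquad|D|\ge\frac{\Gamma|H_1|}{\sqrt2}. \label{eq:quad}
\end{align}
Let $a$ be the $\mathcal L_2$ norm on $[0,T]$ of the unit step response of $D$, and define
\begin{align}
\beta^2:=\frac1\pi\int_0^\infty\frac{d\omega}{(1+\omega^2)|D(j\omega)|^2},\quad Z:=2\sigma(a|\nu_e|+C_1\Gamma).\nonumber
\end{align}

\begin{lemma}\label{lem:test}
Suppose that $C_1\sigma\sqrt{d+1}\le\frac12$, that $\sqrt2Z<\delta\Gamma$, and that $\inte\cK$ contains every $b$ with
\begin{align}
|b_i|\le\sigma\beta\big(a|\nu_{e,i}|+C_1\Gamma+C_1\sqrt{d+1}\,Z\big)\quad\forall i. \label{eq:box}
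\end{align}
Then $\cN_0\subset BRS(T,\QQ(D))$.
\end{lemma}
\begin{proof}
Use the controller of Lemma~\ref{lem:loop}, and suppose that \eqref{eq:boot} holds at some $t\le T$. By \eqref{eq:quad}, the stable column filter with entries $\gamma_kH_{p_k}/D$ has norm at most one. Thus $\sum_k\gamma_k\nt{H_{p_k}w}{t}\le\sqrt{d+1}\,\nt{Dw}{t}$, and \eqref{eq:hp} gives
\begin{align}
\nt{D(v-\nu_e)}{t}\le C_1\Gamma+C_1\sqrt{d+1}\,\nt{Dw}{t}. \label{eq:Dv}
\end{align}
Summing the squares of \eqref{eq:iqc} over the blocks and using \eqref{eq:Dv} yields $\nt{Dw}{t}\le\frac12Z+\frac12\nt{Dw}{t}$. Hence $\nt{Dw}{t}\le Z$. By \eqref{eq:quad}, $\nt{H_1w}{t}\le\sqrt2Z/\Gamma<\delta$.

Next, $\beta$ is the $\mathcal L_2$ norm of the impulse response from $Dw_i$ to $b_i$. So $|b_i|\le\beta\nt{Dw_i}{t}\le\sigma\beta\nt{Dv_i}{t}$ on $[0,t]$. Together with \eqref{eq:Dv}, this gives \eqref{eq:box}, and so $b\in\inte\cK$.

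Thus \eqref{eq:boot} holds strictly whenever it holds. It holds at $t=0$, and both quantities in it are continuous in $t$. It therefore holds along the whole solution up to time $T$, and Lemma~\ref{lem:loop} gives safety.
\end{proof}

\subsection{The Threshold}
\begin{theorem}\label{th:const}
Let Assumptions~\ref{as:plant} and~\ref{as:trim} hold, and let $\theta>0$.
\begin{itemize}
\item[(a)] If $\theta>\pi r^+$, then $BRS(e^{\theta/\sigma},\LL)=\emptyset$ for all small $\sigma$.
\item[(b)] If a trim has margin $\rho>\theta/\pi$, there are scalar filters $D_\sigma$ with $O(1/\sigma)$ states such that each compact subset $\cN_0$ of its capture set satisfies, for all small $\sigma$,
\begin{align}
\cN_0\subset BRS(e^{\theta/\sigma},\QQ(D_\sigma))\subset BRS(e^{\theta/\sigma},\LL).\nonumber
\end{align}
\end{itemize}
Consequently, the lower and upper limits of $\sigma\log T^*(\sigma)$ as $\sigma\to0$ lie in $[\pi r^-,\pi r^+]$, and \eqref{eq:law} holds if $r^-=r^+$.
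\end{theorem}

The perturbation in (a) is a delayed and smoothed Hilbert transformer. The filter in (b) approximates $\sqrt s$ with geometrically spaced poles, a device known from \cite{Newman,Oustaloup}. Both produce Landau's constant $1/\pi$.

\begin{proof}
Put $T:=e^{\theta/\sigma}$.

(a) Suppose that the BRS is nonempty along a sequence $\sigma\to0$. For each such $\sigma$, take an initial state in it, its controller, and the nominal response $v^0$. Put $N:=T/2$ and
\begin{align}
k_N(t):=\frac{t}{\pi(1+t^2)}\max\Big(0,1-\frac{|t|}N\Big),\quad t\in\R.\nonumber
\end{align}
The first factor has Fourier transform $-j\sgn(\omega)e^{-|\omega|}$. Multiplication by the second averages this transform against the Fej\'er kernel, which is nonnegative with unit mass. Hence the transform of $k_N$ has modulus at most one. The product rule gives $\int_\R|\dot k_N|\le3/\pi<1$. Also,
\begin{align}
I_N:=\int_0^Nk_N\,dt=\frac1\pi\log N+O(1).\nonumber
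\end{align}

Define $\nu^N:=I_N^{-1}\int_0^Nk_Nv^0dt$, and pass to a subsequence with $\nu^N\to\nu$. Fix $L>0$. On each interval $[iL,(i+1)L)$, $i\ge0$, replace $k_N$ by its value at the right endpoint. This changes $k_N$ by at most $L$ in $\mathcal L_1[0,\infty)$. The average of $v^0$ with the new weight lies in $\cV_L$, and is within $2\bar vL/I_N$ of $\nu^N$. Thus $\nu\in\cV_L$ for every $L$, that is, $\nu\in\cV$.

Choose $r\in(r^+,\theta/\pi)$. By the definition of $r^+$, there is a $b\in r\cW(\nu)$ outside $\cB$. Write $b=R\nu$, where $R$ has diagonal blocks $b_i\nu_i^\top/|\nu_i|^2$, or zero if $\nu_i=0$. Then $\|R\|\le r$.

Let $\Delta$ have the impulse response $I_N^{-1}k_N(2N-t)R$, which is supported in $[N,3N]$. Its norm is at most $r/I_N$. Since $\sigma I_N\to\theta/\pi>r$, eventually $\Delta\in\LL$. By \eqref{eq:replay}, for $t\le T$,
\begin{align}
w(t)=\frac R{I_N}\int_0^Nk_N(T-t+t')\,v^0(t')\,dt'.\nonumber
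\end{align}
Hence $w(T)=R\nu^N\to b$ and $|\dot w|\le r\bar v/I_N$. It follows that $w\to b$ uniformly on $[T-\sqrt{I_N},T]$. The trajectories are safe on these intervals, whose lengths tend to infinity. Lemma~\ref{lem:comp} gives $b\in\cB$, a contradiction.

(b) Choose $r\in(\theta/\pi,\rho)$, and let $\cK\subset\cO$ be a compact convex neighborhood of $r\cW(\nu_e)$. For a small fixed $\eta\in(0,1)$, let $D_\sigma$ be the filter \eqref{eq:D} with $d:=\lceil\eta^{-1}\log T\rceil$, $\gamma_0:=T^{-1/2}$, and
\begin{align}
p_k:=e^{-(k-1)\eta},\quad\gamma_k:=\frac\eta\pi\sqrt{p_k},\quad k=1,\dots,d.\nonumber
\end{align}
Then $d=O(1/\sigma)$ and $\eta/\pi\le\Gamma\le2$.

The step response is $T^{-1/2}+\sum_{k\ge1}\gamma_ke^{-p_kt}$. The constant term has norm one on $[0,T]$. The squared $\mathcal L_2$ norm of the sum is
\begin{align}
\frac{\eta^2}{\pi^2}\sum_{k,l=1}^d\frac1{2\cosh((k-l)\eta/2)}\le\frac{\eta d}{\pi^2}\Big(\pi+\frac\eta2\Big).\nonumber
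\end{align}
Therefore, as $T\to\infty$,
\begin{align}
a^2\le(1+\eta+o(1))\,\tfrac1\pi\log T. \label{eq:a}
\end{align}

To bound $\beta$, write $\sqrt pH_p(j\omega)=\sqrt\omega\,\phi(\log(p/\omega))$, where $\phi(y):=je^{y/2}/(j+e^y)$. We have $|\phi(y)|\le e^{-|y|/2}$, $\int_\R\phi=\pi e^{j\pi/4}$, and $\int_\R|\phi'|<\infty$. A Riemann sum of $\phi$ over the whole line with step $\eta$ has error at most $\eta\int|\phi'|$. The terms of this sum that are absent from $D_\sigma$ have $p>1$ or $p\le1/T$, and are bounded by two geometric series. Including $\gamma_0$, we obtain
\begin{align}
\Big|\frac{D_\sigma(j\omega)}{\sqrt\omega}-e^{j\pi/4}\Big|\le C\Big(\eta+\sqrt\omega+\frac1{\sqrt{\omega T}}\Big)\nonumber
\end{align}
with an absolute constant $C$. Thus $|D_\sigma|^2\ge(1-C\eta)\omega$ for $\omega\in[1/(\eta^2T),\eta^2]$. Below this interval, $|D_\sigma|^2\ge1/T$. Above it, $|D_\sigma|\ge\frac\eta\pi|H_1(j\eta^2)|$. The two outer ranges contribute to $\beta^2$ at most a constant depending on $\eta$. Hence
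\begin{align}
\beta^2\le(1+C\eta+o(1))\,\tfrac1\pi\log T. \label{eq:beta}
\end{align}

By \eqref{eq:a} and \eqref{eq:beta}, $\eta$ can be fixed so that $\sigma a\beta\le r$ for all small $\sigma$. The numbers $a$, $\beta$ and $\sqrt{d+1}$ are $O(\sigma^{-1/2})$, so $Z=O(\sqrt\sigma)$. The first two hypotheses of Lemma~\ref{lem:test} therefore hold for small $\sigma$. The right side of \eqref{eq:box} is at most $r|\nu_{e,i}|+O(\sqrt\sigma)$, so the third holds as well.
\end{proof}

\section{Backward Reachability with IQCs of Fixed Order}\label{sec:order}
The filter states are arguments of the storage function in \cite{Yin}, so their number largely determines the computational cost. Define
\begin{align}
T_d(\sigma):=\sup_D\,T(\QQ(D)),\nonumber
\end{align}
where $D$ ranges over all scaling filters with at most $d$ states and any number of outputs. Let $T_d^{\rm rep}(\sigma)$ be the same supremum over the filters whose entries lie in the span of \eqref{eq:basis} for some $m>0$. In both cases the filter, including its poles, may depend on $\sigma$. It is common to all blocks.

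\begin{theorem}\label{th:order}
Let Assumptions~\ref{as:plant} and~\ref{as:trim} hold. Then
\begin{align}
T_d(\sigma)&\asymp\sigma^{-(4d+2)}&&\text{for every fixed }d\ge0,\nonumber\\
T_d^{\rm rep}(\sigma)&\asymp\sigma^{-6}&&\text{for every fixed }d\ge1.\nonumber
\end{align}
The constants depend only on $d$ and on the plant with its constraints.
\end{theorem}

\begin{proof}
Write $D=\sn/\sq$, where the vector polynomial $\sn$ and the scalar Hurwitz polynomial $\sq$ have degree at most $d$. They need not be coprime. The coefficients of $\sn$ span at most $d+1$ dimensions, so after an isometry of the output we may take $n_z=d+1$. For $\alpha>0$, put $[\sn]_\alpha:=\max_k|\sn_k|\alpha^k$, where $\sn_k$ is the coefficient of $s^k$. Define $[\sq]_\alpha$ likewise, and set
\begin{align}
\Phi(\alpha):=\frac{[\sn]_\alpha^2}{\alpha[\sq]_\alpha^2},\quad\tilde\sn(s):=\frac{\sn(\alpha s)}{[\sn]_\alpha},\quad\tilde\sq(s):=\frac{\sq(\alpha s)}{[\sq]_\alpha}.\nonumber
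\end{align}
The largest coefficient of each of $\tilde\sn$ and $\tilde\sq$ has norm one. We show that $\Phi(\alpha)$ measures two things on the time scale $1/\alpha$: the energy that the controller must supply to the IQC, and the energy that suffices to violate safety. All constants below are independent of $D$.

\emph{Step 1: the energy supplied.} There are $c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$, every safe nominal trajectory on $[0,1/\alpha]$ satisfies
\begin{align}
\nt{Dv}{1/\alpha}^2\ge c\,\Phi(\alpha). \label{eq:supply}
\end{align}
Suppose not. Then there is a sequence of filters and trajectories with $\alpha\to0$ and $\nt{Dv}{1/\alpha}^2/\Phi(\alpha)\to0$. Put $\tilde v(t):=v(t/\alpha)$ and $\tilde y:=(\tilde\sn/\tilde\sq)\tilde v$. The ratio above equals $\nt{\tilde y}{1}^2$. Since the signals start from rest, $\tilde\sq(\partial_t)\tilde y=\tilde\sn(\partial_t)\tilde v$ holds in the sense of distributions on $(-\infty,1)$.

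Pass to a subsequence on which both polynomials converge and $\tilde v$ converges weakly in $\mathcal L_2[0,1]$. The limits satisfy $\sn_\infty(\partial_t)v_\infty=0$ with $\sn_\infty\ne0$. Each component of $v_\infty$ thus solves a nontrivial linear equation with constant coefficients on $(-\infty,1)$, and vanishes for $t<0$. Hence $v_\infty=0$. But $\int_0^1v_\infty\,dt$ is a limit of averages of $v$ over growing horizons, so it lies in $\cV$. This contradicts $0\notin\cV$.

\emph{Step 2: an unsafe pulse.} Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, and put $\psi:=\tilde\sq(\partial_t)\chi$. The map $q\mapsto\max|q(\partial_t)\chi|$ is a norm on polynomials of degree at most $d$. Therefore $\max|\psi|\ge c$, and also $\max|\dot\psi|\le C$. The pulse
\begin{align}
w^\alpha(t):=4C_0\,\psi(\alpha t)/\max|\psi|\nonumber
\end{align}
is supported in $[0,1/\alpha]$. Its peak modulus is $4C_0$, and its slope is at most $C\alpha$. After decreasing $\alpha_0$, it violates \eqref{eq:kill} on a unit interval in its support whenever $\alpha\le\alpha_0$. The filter $D$ maps $\psi(\alpha t)$ to $([\sn]_\alpha/[\sq]_\alpha)(\tilde\sn(\partial_t)\chi)(\alpha t)$. Hence
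\begin{align}
\int_0^\infty|Dw^\alpha|^2dt\le C\,\Phi(\alpha). \label{eq:cost}
\end{align}

\emph{Step 3: comparison of scales.} Suppose that $T\ge2/\alpha_0$ and $BRS(T,\QQ(D))\neq\emptyset$. Let $v^0$ be the nominal response for an initial state in this set and its controller. Take any $\alpha,\alpha'\in[2/T,\alpha_0]$. By \eqref{eq:supply}, some block has $\nt{Dv_i^0}{T/2}^2\ge c\,\Phi(\alpha')/n_b$. Let the first component of $\Delta_i(v_i)$ be
\begin{align}
\frac{\langle Dv_i,Dv_i^0\rangle_{\mathcal L_2[0,T/2]}}{\nt{Dv_i^0}{T/2}^2}\;w^\alpha(t-T/2),\nonumber
\end{align}
and let all other outputs of $\Delta$ be zero. This operator is linear, bounded and causal. By \eqref{eq:replay} and Step 2, it makes the closed loop unsafe by time $T$. So $\Delta\notin\QQ(D)$.

On the other hand, \eqref{eq:cost} and the Cauchy-Schwarz inequality show that \eqref{eq:iqc} holds if $C\Phi(\alpha)\le\sigma^2c\,\Phi(\alpha')/n_b$. This inequality must therefore fail for all $\alpha,\alpha'$. We conclude that
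\begin{align}
\frac{\max\Phi}{\min\Phi}\le\frac C{\sigma^2}\quad\text{on }[2/T,\alpha_0]. \label{eq:osc}
\end{align}

\emph{Step 4: the upper bounds.} As a function of $\log\alpha$, each of $\log[\sn]_\alpha$ and $\log[\sq]_\alpha$ is convex and piecewise affine, with integer slopes in $[0,d]$. Thus $\log\Phi$ has at most $2d+1$ affine pieces, and all of its slopes are odd integers. One piece covers at least the fraction $1/(2d+1)$ of the logarithmic interval. The ratio in \eqref{eq:osc} is therefore at least $(\alpha_0T/2)^{1/(2d+1)}$. This gives $T\le C\sigma^{-(4d+2)}$.

If $\sq=(s+m)^d$, then $[\sq]_\alpha$ lies between $\max(\alpha,m)^d$ and $2^d\max(\alpha,m)^d$. Replace it by $\max(\alpha,m)^d$, which changes $\Phi$ by a factor of at most $4^d$. The new $\log\Phi$ is convex with odd slopes for $\alpha\le m$, and has slopes at most $-1$ for $\alpha\ge m$. It thus has at most three monotone parts, on each of which the slope has modulus at least one. The same argument gives $T\le C\sigma^{-6}$.

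\emph{Step 5: the lower bounds.} Take any trim, $\cN_0=\{x_e(0)\}$, and a small closed ball $\cK$ about the origin. For a small fixed $\varepsilon>0$ and $\sigma\le\varepsilon$, put
\begin{align}
\kappa:=\varepsilon^2/\sigma^2,\quad T:=\kappa^{2d+1},\quad q_k:=\kappa^{2k}/T.\nonumber
\end{align}
Use \eqref{eq:D} with $\gamma_k=\sqrt{q_k}$ for $0\le k\le d$, and $p_k=q_k$ for $k\ge1$. Then $a\le d+1$ and $\kappa^{-1/2}\le\Gamma\le d+1$.

Split the positive frequency axis at $q_1,\dots,q_d$, and number the pieces $0,\dots,d$. By \eqref{eq:quad}, $|D|^2\ge\frac12(q_k+\omega^2/q_{k+1})$ on piece $k<d$, and $|D|^2\ge1/(2\kappa)$ on piece $d$. Each piece contributes at most $\kappa$ to $\beta^2$. Hence $\beta^2\le(d+1)\kappa$.

It follows that $Z\le C\sigma$, that $Z/\Gamma\le C\varepsilon$, and that the right side of \eqref{eq:box} is at most $C\varepsilon$. Here $C$ does not depend on $\varepsilon$. For small $\varepsilon$, Lemma~\ref{lem:test} applies and gives $T_d\ge(\varepsilon/\sigma)^{4d+2}$. The filter obtained for $d=1$ lies in the span of \eqref{eq:basis} with $m=p_1$. Therefore $T_d^{\rm rep}\ge c\,\sigma^{-6}$ for all $d\ge1$.
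\end{proof}

Each state with a freely placed pole thus raises the exponent by four. Repeating a pole does not raise it at all.

\section{Examples}\label{sec:ex}
In both examples the margins agree, so the exponent of the safe horizon is known exactly.

\subsection{Linear Plants with Convex Constraints}
\begin{proposition}
Let $F=f_0+Ax+Bu+Ew$, let $v$ be affine in $(x,u)$, and let $X$ be convex. Under Assumptions~\ref{as:plant} and~\ref{as:trim}, $r^-=r^+$, and so \eqref{eq:law} holds. Moreover,
\begin{align}
\cV&=\{v(x,u):(x,u)\in X\times U,\ F(x,u,0)=0\},\nonumber\\
\cB&=\{b:F(x,u,b)=0\text{ for some }(x,u)\in X\times U\}.\nonumber
\end{align}
\end{proposition}
\begin{proof}
The average of $(x,u)$ over a safe trajectory of length $L$ with $w\equiv b$ lies in the compact convex subset of $X\times U$ on which $|F(x,u,b)|\le\operatorname{diam}(X)/L$. Letting $L\to\infty$ gives one inclusion in each formula. Equilibria give the other.

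Let $\cO$ be the set of $b$ that have an equilibrium in $\inte X\times\inte U$. It is open because $[A\ B]$ is surjective. Convex combinations with the interior nominal equilibrium show that $\lambda\cB\subset\cO$ for $0\le\lambda<1$.

Let $0<r<r^+$. Then $r\cW(\nu)\subset\cO$ for some $\nu\in\cV$. Move the equilibrium that produces $\nu$ slightly toward the interior one. This gives an interior nominal equilibrium $z_0$ whose output $\nu_e$ still satisfies $r\cW(\nu_e)\subset\cO$.

Near each point of $\cO$, interior equilibria can be selected as an affine function of $b$. For each $b$ they form a convex set. A smooth partition of unity therefore joins these selections into a trim on $\cO$, which can be chosen to equal $z_0$ at $b=0$. Its margin is at least $r$.
\end{proof}

\subsection{Quadrotor Example}
Take the planar quadrotor of \cite{Yin}, with the exact trigonometric terms and one scalar perturbation on each actuator:
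\begin{align}
\dot x_1&=x_3,\qquad\dot x_2=x_4,\qquad\dot x_5=x_6,\nonumber\\
\dot x_3&=k_T(u_1+w_1)\sin x_5,\nonumber\\
\dot x_4&=k_T(u_1+w_1)\cos x_5-g_n,\nonumber\\
\dot x_6&=-70x_5-17x_6+55(u_2+w_2),\qquad v=u.\nonumber
\end{align}
Here $g_n=9.8$ and $k_T=0.89/1.4$. The hover thrust is $\bar u:=g_n/k_T$, and the input limits are $|u_1-\bar u|\le1.5$ and $|u_2|\le\pi/12$. The safe set is the ellipsoid of \cite{Yin}. It is centered at the origin and enforces $|x_5|\le\pi/12$. Assumption~\ref{as:plant} holds with
\begin{align}
\ell(x)=\big((x_3\sin x_5+x_4\cos x_5)/k_T,\ x_6/55\big).\nonumber
\end{align}

On a safe nominal trajectory, $x_4$ is bounded and $\dot x_4\le k_Tu_1-g_n$. Hence $\nu_1\ge\bar u$ for all $\nu\in\cV$. If $w\equiv b$ with $b_1<-1.5$, then on $X$
\begin{align}
\dot x_4\le k_T\max(0,\bar u+1.5+b_1)-g_n<0,\nonumber
\end{align}
so $b\notin\cB$. This shows that $r^+\le1.5/\bar u$.

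The linearization at hover is controllable. Thus $x_e(b)=0$, $u_e(b)=(\bar u,0)-b$ is a trim on $\cO=(-1.5,1.5)\times(-\pi/12,\pi/12)$. It has $\nu_e=(\bar u,0)$ and margin $1.5/\bar u$. Assumption~\ref{as:trim} holds, the margins agree, and
\begin{align}
\lim_{\sigma\to0}\ \sigma\log T^*(\sigma)=\frac{1.5\,\pi k_T}{g_n}\approx0.3057.\nonumber
\end{align}
On the horizon $e^{\theta/\sigma}$ with $\theta$ below this value, the BRS eventually contains any compact set of states that can be steered to hover inside $\inte X$. Above this value it is eventually empty.

By Theorem~\ref{th:order}, the static IQC is limited to a horizon of order $\sigma^{-2}$, and the filter \eqref{eq:basis} to order $\sigma^{-6}$. In \cite{Yin} only the roll command $u_2$ is perturbed. Hover has $u_2=0$, so that model falls under Theorem~\ref{th:dich}(a), and the limits found here do not arise in it.

\section{Conclusions}\label{sec:concl}
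Under Assumption~\ref{as:plant}, an $\mathbb H_\infty$ ball of any positive radius empties the BRS in finite time, unless the plant can remain safe without exciting the perturbation. Under Assumption~\ref{as:trim} as well, the safe horizon is exponential in $1/\sigma$, and its exponent lies between $\pi r^-$ and $\pi r^+$. When these agree, IQCs lose nothing in the exponent if the filter order may grow like $1/\sigma$. Each fixed order gives only a polynomial horizon, whose degree was determined exactly.

The LTI perturbations in the upper bounds contain long delays. They satisfy all the IQCs \eqref{eq:iqc}, but a prescribed decay rate, as in \cite{SeilerCBF,Schwenkel}, would exclude them. The lower bounds assume exact state measurements and no external disturbance. They establish safety for all perturbations in the stated classes, but do not bound the degree of a sum-of-squares certificate. The exact exponent remains open when $r^-<r^+$, and when $0\in\cV$.

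\end{document}
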